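\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,latexsym}
\newtheorem{theorem}{Theorem}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\lang}[1]{\lVert #1\rVert}
\newcommand{\pc}{\mathsf{c}}
\newcommand{\pt}{\mathsf{t}}
\newcommand{\hint}[1]{\{\mbox{#1}\}}
\newcommand{\done}{\hfill$\Box$\par\medskip}
\newcommand{\Fact}[2]{\begin{equation}\label{#1}\parbox{0.88\linewidth}{\itshape #2}\end{equation}}

\title{The Shapes of Eliminable Hypotheses in Kleene Semirings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleene semirings (KS) are Kleene algebras in which $0x=0$ and $x0=0$ may fail. Cohen showed that hypotheses $a\le 0$ can be eliminated in KS. We determine every shape of right-hand side for which this remains true, where a shape is a product of zeros, slots for constants and slots for terms, and left-hand sides are arbitrary. In KS the eliminable hypotheses are those of shape $a\le 0$ or $a\le 0c0$, with $c$ a constant. Given the law $0x0=0$, they are those of shape $a\le b0w$, with $b$ a term and $w$ a word, or of the mirror shape. Given just one annihilation axiom, every finite set of hypotheses whose right-hand sides vanish in Kleene algebra can be eliminated. Entailment from such sets is then EXPTIME-complete, whereas it is undecidable in KS, with or without the law $0x0=0$.
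\end{abstract}

\section{Introduction}

Proofs about programs in Kleene algebra (KA) \cite{Kozen} usually depend on hypotheses about the atomic programs. Entailment from arbitrary hypotheses is undecidable, so one looks for classes that can be \emph{eliminated}, that is, compiled into the goal. The basic example is the class of Hoare hypotheses $a=0$ \cite{Cohen94,Hardin}.

Algebras for total correctness give up the axiom $x0=0$ \cite{Wright}, and Cohen's Kleene semirings \cite{Cohen} give up $0x=0$ as well. The main theorem of \cite{Cohen} is that Hoare hypotheses can still be eliminated in KS. However, without annihilation, many assumptions that KA would write as $a=0$ no longer have that form. The equation $a=a0$ says that $a$ never terminates normally, which is the form taken by a partial correctness assertion. The inequation $a0\le b0$ says that $a$ can diverge only where $b$ can. Cohen's theorem covers neither.

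We classify the hypotheses $a\le r$ by the shape of $r$, in KS and in each extension of KS by laws $t=0$ that are valid in KA. Cohen's theorem is the case of the shape $0$ in KS. We extend it in KS itself to $a\le 0c0$ for constants $c$, and show that no further shape is eliminable there. If the single Hoare hypothesis expressing $0x0=0$ is present, we can eliminate $a\le b0w$ for all terms $a,b$ and words $w$. In particular, with $0x=0$ both kinds of assumption above can be eliminated. This has a price: hypotheses $a=a0$ already make entailment EXPTIME-complete, while for Hoare hypotheses it is in PSPACE. Like \cite{Cohen}, we work without tests and without infinite iteration.

We know of no earlier extension of Cohen's theorem. The closest later work concerns hypotheses in KA. From it we take closed languages \cite{DKPP} and the method of computing closures by automata whose correctness is provable in the algebra \cite{KM,PRW}. Chung and Kapp\'e \cite{CK} give a general construction of this kind for right-hand sides that are words, but it need not terminate. Our constructions always terminate on their classes, and one of them allows sums and stars on the right. Other borrowed ideas are credited where they are used.

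\subsection{Notation}

Terms are built with $+$, $\cdot$ and ${}^*$ from \emph{constants}: $0$, $1$ and the letters of a finite alphabet $\Sigma$. The alphabet is arbitrary and is part of the input to every decision problem. A \emph{hypothesis} is an inequation between terms, where $x\le y$ means $x+y=y$. Its letters cannot be substituted for. Sets of hypotheses are finite, and $H\vdash x\le y$ means derivability from $H$ in KS.

Put $\Gamma=\Sigma\cup\{0\}$. We write $\lang{x}\subseteq\Gamma^*$ for the language of $x$ when $0$ is read as an ordinary symbol. This language is never empty. Words $s,u,v,w\in\Gamma^*$ are also used as terms, and $\top$ is the star of the sum of $\Gamma$. A term $r$ is \emph{null} if every word of $\lang r$ contains $0$; equivalently, $r=0$ holds in KA.

Automata are finite and may have $\varepsilon$-edges, whose label is $1$. An automaton is \emph{trim} if every state lies on an accepting path.

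\section{Hypothesis Elimination}

Each algebra we consider is KS together with a set $Z$ of Hoare hypotheses. A function $f$ on terms \emph{eliminates} $H$ in that algebra if, for all $x,y$,
\begin{equation}\label{elim}
(Z,H\vdash x\le y)\iff(Z\vdash x\le fy).
\end{equation}
Taking $x=y$ and $x=fy$ gives $Z,H\vdash fy=y$. It follows that
\[(Z,H\vdash x=y)\iff(Z\vdash fx=fy),\]
which is the form used in \cite{Cohen}. The function given there satisfies $\vdash x\le fx$ and preserves sums, so it also satisfies \eqref{elim}.

Call $L\subseteq\Gamma^*$ \emph{$H$-closed} if, for all words $u,s,v$ and all $a\le r$ in $H$,
\[usv\in L\ \Rightarrow\ u0v\in L,\qquad\qquad u\lang r v\subseteq L\ \Rightarrow\ u\lang a v\subseteq L .\]
An \emph{$H$-certificate} for $y$ is a term $z$ meeting three obligations:
\[\lang y\subseteq\lang z,\qquad \lang z\text{ is $H$-closed},\qquad H\vdash z\le y .\]
We also call $\lang z$ a certificate. By \eqref{complete} and \eqref{sound} below, a certificate satisfies
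\begin{equation}\label{cert}
(H\vdash x\le y)\iff\lang x\subseteq\lang z\iff(\vdash x\le z).
\end{equation}
In particular, $\lang z$ is the set of words provably below $y$.

\Fact{crit}{$H$ is eliminable if and only if every term has a $(Z\cup H)$-certificate.}
If certificates exist, let $fy$ be one for $y$. Then \eqref{elim} follows from \eqref{cert} and the third obligation.

Conversely, let $f$ eliminate $H$. By \eqref{first} below, whose proof does not use the present fact, $fy$ has a $Z$-certificate $z$. So $Z,H\vdash x\le y$ holds exactly when $\lang x\subseteq\lang z$. The cases $x=y$ and $x=z$ give two obligations. Closedness follows because $u0v\le usv$ and $uav\le urv$ are derivable. \done

\Fact{search}{If every set in a class of sets of hypotheses is eliminable, then entailment from that class is decidable.}
Closedness of a regular language is decidable, since it suffices to test one $u$ and one $v$ from each class of its syntactic congruence. So we can enumerate terms and derivations until a certificate appears, and then apply \eqref{cert}. \done

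\subsection{Side hypotheses}

In \cite{Cohen}, elimination is stated with an additional arbitrary set $F$ of formulas, as $(H,F\vdash E)\Leftrightarrow(fF\vdash fE)$. We treat only empty $F$. The general statement is in fact false for the function defined there.

To see this, let $\mathtt{a,b,c,d,g,h}$ be letters, $H=\{\mathtt a\le0\}$ and $F=\{\mathtt{bc}\le\mathtt d\}$. Then $H,F\vdash\mathtt{bah}\le\mathtt{bcgh}\le\mathtt{dgh}$. For a nonempty word $w$ of letters, Cohen's $fw$ denotes the words obtained from $w$ by replacing some factors, possibly empty, with nonempty powers of $\mathtt a$. In the KA of languages, interpret $\mathtt d$ as $\lang{f(\mathtt{bc})}$ and the other letters as themselves. Then $fF$ holds. The words of $f(\mathtt{dgh})$ that lack $\mathtt g$ and end in $\mathtt h$ lie in $\mathtt a^*(1+\mathtt d)\mathtt{aa}^*\mathtt h$, and $\mathtt b\notin\lang{f(\mathtt{bc})}$. So $\mathtt{bah}$ belongs to the interpretation of $f(\mathtt{bah})$ but not to that of $f(\mathtt{dgh})$.

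\section{Kleene Semirings}

The axioms of KS say that $+$ is associative, commutative and idempotent with unit $0$, that product is associative with unit $1$ and distributes over $+$ on both sides, and that
\[x^*=1+x+x^*x^*,\qquad xy\le x\Rightarrow xy^*=x,\qquad xy\le y\Rightarrow x^*y=y .\]
Thus $0$ is the least element. In particular $0\le1$, so $x0y\le xy$ and $00=0$.

We consider five algebras:
\[\begin{array}{l|ccccc}
 &\KS&\KS_M&\KS_L&\KS_R&\mathrm{KA}\\\hline
\text{added law}&\text{none}&0x0=0&0x=0&x0=0&0x=0=x0\\
Z&\emptyset&0\top0\le0&0\top\le0&\top0\le0&0\top+\top0\le0
\end{array}\]
The two rows agree because $\vdash x\le\top$ for every term $x$. These are all the extensions of KS by universally quantified laws $t=0$ with $t$ null. Indeed, a word of $\lang t$ that contains, ends with, or begins with a variable yields $0x0=0$, $0x=0$, or $x0=0$ respectively, and the laws so obtained give back $t=0$. Reversing products exchanges $\KS_L$ and $\KS_R$ and preserves the other three algebras, so every result has a mirror image.

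\begin{equation}\label{complete}
\lang x\subseteq\lang y\ \Rightarrow\ (\vdash x\le y)
\end{equation}
Adjoin to a Kleene semiring a new element $\bot$ that is a unit for $+$ and an annihilator for product, with $\bot^*=1$. The result is a Kleene algebra with zero $\bot$. Kozen's theorem \cite{Kozen} says that every inclusion between the languages of two regular expressions holds in every Kleene algebra. Apply it over $\Gamma$, interpreting the symbol $0$ as the old zero. \done

Fix $H$, and adjoin $\bot$ to the algebra of terms modulo provable equality from $H$. By the same argument, every regular language over $\Gamma$ has a well-defined \emph{value} there, and taking values preserves the regular operations. In calculations, regular languages stand for their values. Thus $X\subseteq Y$ implies $X\le Y$, and $0\le X$ whenever $X$ is nonempty.

\Fact{sound}{If $L$ is $H$-closed, $\lang y\subseteq L$ and $H\vdash x\le y$, then $\lang x\subseteq L$.}
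This adapts the soundness theorem of \cite{DKPP}. For nonempty languages, put $X\sim Y$ if $uXv\subseteq L\Leftrightarrow uYv\subseteq L$ for all $u,v$. This relation respects products and arbitrary nonempty unions, hence also star. Closedness says that the quotient satisfies $0+x=x$ and $H$. If $XY\cup Y\sim Y$, then $X^nY\cup Y\sim Y$ for all $n$, so $X^*Y\sim Y$. The other induction axiom is symmetric, and the remaining axioms hold for languages. Hence $\lang x\cup\lang y\sim\lang y$. Now take $u,v$ empty. \done

For an automaton, let $P(p,q)$ be the language of paths from $p$ to $q$.
\Fact{label}{Suppose $\lambda$ assigns values to states, with $c\,\lambda(q)\le\lambda(p)$ for every edge $p\xrightarrow{c}q$. Then $P(p,q)\lambda(q)\le\lambda(p)$ for all $p,q$. Dually, if $\mu(p)\,c\le\mu(q)$ for every edge, then $\mu(p)P(p,q)\le\mu(q)$.}
Square matrices over a Kleene algebra form a Kleene algebra \cite{Kozen}, and $P$ is the star of the transition matrix. So these are the induction axioms for matrices; compare \cite[Proposition~3.7]{PRW}. \done

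\Fact{prefix}{If $X'$ is the set of prefixes of a nonempty regular language $X$, then $X'0=X0$.}
This is observed for terms in \cite{Cohen}. In a trim automaton for $X$, let $U_p$ be the set of words leading to $p$, and $V_p$ the set accepted from $p$. Then $U_p0\le U_pV_p0\le X0$, and $X\subseteq X'=\bigcup_pU_p$. \done

\section{Eliminating $a\le r$}

A \emph{shape} is a word over $\{0,\pc,\pt\}$. Its \emph{instances} are obtained by replacing each $\pc$ with a constant and each $\pt$ with a term, independently. A hypothesis $a\le r$ has a given shape if $r$ is an instance of it; $a$ is unrestricted. A shape is \emph{eliminable} if every finite set of hypotheses of that shape is.

\begin{theorem}\label{main}\leavevmode
\begin{enumerate}
\item In $\KS$, the eliminable shapes are exactly $0^i$ and $0^i\pc\,0^j$ with $i,j\ge1$. For these, entailment is in EXPSPACE; it is in PSPACE for Hoare hypotheses, and for each fixed $H$. For every shape with a $\pt$ or with two $\pc$'s, entailment is undecidable.
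\item In $\KS_M$, a shape containing $0$ is eliminable unless it has both a $\pt$ before its first $0$ and a $\pt$ after its last $0$. If it has both, it is not eliminable and entailment is undecidable.
\item In $\KS_L$, $\KS_R$ and $\mathrm{KA}$, every finite set of hypotheses with null right-hand sides is eliminable, and hence so is every shape containing $0$. In $\KS_L$ and $\KS_R$, entailment from such sets is EXPTIME-complete. It is already hard for hypotheses $a=a0$ and $a=0a$ respectively.
\item If $r$ is not null, then some hypothesis $a\le r$, using two new letters, is eliminable in none of the five algebras. In particular, no shape without $0$ is eliminable.
\end{enumerate}
In all positive cases, $fy$ is computable from $H$ and $y$.
\end{theorem}

The KA case of part 3 is the classical result \cite{Cohen94}. We do not claim that the EXPSPACE bound is tight. The positive statements come from two constructions of certificates, which we now describe.

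\subsection{Hypotheses $a\le 0c0$}

In terms of closed languages, such a hypothesis lets us replace an occurrence of $c$, together with any amount of the text around it, by a word of $a$. The new word can be rewritten in turn. We handle this recursion with back edges, and the loss of surrounding text with edges that skip ahead. The grouping of symbols below is the one used to compute subword closures of context-free languages \cite{Courcelle}, and back edges are a familiar way to approximate recursion by an automaton \cite{Nederhof}.

Since $0\cdot1\cdot0=000$, we may assume $c\in\Gamma$. For each $c\in\Gamma$ put
\[a_c=0+0c0+\textstyle\sum\{a\mid (a\le0c0)\in H\},\]
so that $H\vdash a_c=0c0$. Let $\sqsubseteq$ be the least preorder on $\Gamma$ with $d\sqsubseteq c$ whenever $d$ occurs in $a_c$. If $d$ occurs in $a_c$, then it occurs in a word of $\lang{a_c}$, so $0d0\le a_c=0c0$. Hence $0c0$ has the same value $e_C$ for all $c$ in one equivalence class $C$. Put $a_C=\sum_{c\in C}a_c$.

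For a term $x$, take a trim automaton for $\lang x$ of linear size, with one initial and one final state, and add a $0$-loop at every state. Call the result $N_x$. Its language has value $x$, by \eqref{label} and $0\le1$. To \emph{attach} an automaton to an edge $p\to q$ is to add a fresh copy of it, with $\varepsilon$-edges from $p$ to its initial state and from its final state to $q$. The edge itself is kept.

Define $G_C$ by recursion on classes. Start from $N_{a_C}$, with initial state $i$ and final state $o$. For each of its edges $p\xrightarrow{d}q$ with $d\in\Gamma$:
\begin{itemize}
\item if $d\in C$, add the \emph{back edges} $p\xrightarrow{1}i$ and $o\xrightarrow{1}q$;
\item otherwise $d$ lies in a lower class $D$, and we attach $G_D$.
\end{itemize}
Given $y$, define three automata with the same states.
\begin{itemize}
\item $A_0$ is $N_y$ with $G_C$ attached to every edge whose label is in $C$, for every class $C$. A \emph{block} $B$ is one of the copies of a $G_C$, at any depth. Its initial and final states are $B^-$ and $B^+$. Write $p\preceq q$ if $A_0$ has a path from $p$ to $q$.
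\item $A_1$ is $A_0$ with an $\varepsilon$-edge $p\to B^-$ added whenever $p\preceq B^-$.
\item $A_2$ is $A_1$ with an $\varepsilon$-edge $B^+\to q$ added whenever $B^+\preceq q$.
\end{itemize}
The certificate is the language of $A_2$.

\subsection{Hypotheses $a\le b0w$}\label{second-construction}

Here all hypotheses have the form $a\le b0w$ with $w$ a word. We require $H$ to include $0\top0\le0$ and the trivial hypothesis $0\le0$, both read with $b=w=1$. For every hypothesis we then have
\begin{equation}\label{sides}
a\top0\le b0w\top0\le b0,\qquad\qquad 0\top a\le0\top b0w\le0w .
\end{equation}
This lets us treat the two sides of a zero separately. Let $\ell X$ be the least prefix-closed $D\supseteq X$, and $\rho X$ the least suffix-closed $E\supseteq X$, such that for all hypotheses and all $u,v$,
\[u\lang b\subseteq D\ \Rightarrow\ u\lang{a\top}\subseteq D,\qquad\qquad wv\in E\ \Rightarrow\ \lang{\top a}v\subseteq E .\]
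Take a trim automaton for $\lang y$, with $U_p,V_p$ as in the proof of \eqref{prefix}. For each nonempty set $I$ of its states, put
\[D_I=\ell\Bigl(\bigcup_{p\in I}U_p\Bigr),\qquad\qquad E_I=\bigcap_{p\in I}\rho V_p .\]
Sets of states are needed because different words of $b$ may use different runs. The certificate is
\[L_y=\lang y\ \cup\ \bigcup_{I}\ \bigcup_{(a\le b0w)\in H}\{u\mid u\lang b\subseteq D_I\}\ \lang a\ \{v\mid wv\in E_I\}.\]

\subsection{Proof of the theorem}

The facts cited here are proved in the next two sections. Certificates give elimination by \eqref{crit}, and undecidability excludes it by \eqref{search}.

In part 1, the positive statements are \eqref{first} and \eqref{size}, and undecidability is \eqref{lossy}. The only remaining shapes that contain $0$ are $\pc\,0^j$ and $0^j\pc$. These are excluded by \eqref{onesided} and its mirror image.

In part 2, if no $\pt$ follows the last $0$, every instance has the form $b0w$ and \eqref{second} applies. The case with no $\pt$ before the first $0$ is its mirror image. Otherwise the shape has all terms $b0$ and $0b$ among its instances, up to provable equality, and \eqref{twostack} applies.

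Part 3 is \eqref{null} and \eqref{hard}, with their mirror images. Part 4 is \eqref{nonnull}; note that a shape without $0$ has an instance equal to $1$. \done

\section{Properties of the Constructions}

\subsection{Properties of $G_C$}

\Fact{gadget}{The language of $G_C$ has value $e_C$.}
We use induction on $C$. Write $e=e_C$, and let $P$ refer to $N_{a_C}$, so that $P(i,o)=e$. A copy attached to a $d$-edge has value $0d0\le d$. Attaching the copies therefore changes none of the values $P(p,q)$.

For an edge $p\xrightarrow{c}q$ with $c\in C$, trimness gives $e=0c0\le cP(q,o)\le P(p,o)$, and likewise $e\le P(i,q)$. Let $p$ range over the sources of such edges and, independently, $q$ over their targets. Put
\[\alpha=\sum_pP(i,p),\qquad\beta=\sum_qP(q,o),\qquad\gamma=\sum_{p,q}P(q,p).\]
Then $\alpha e$, $e\beta$ and $e\gamma e$ are all below $P(i,o)=e$. Cutting an accepting path at the back edges added for $C$ shows that the value of $G_C$ is
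\[\begin{array}{lcl}
\alpha^*e\beta^*(\gamma\alpha^*e\beta^*)^* &=&\hint{$\alpha e\le e$, $e\beta\le e$, induction axioms}\\
e(\gamma e)^* &=&\hint{$e\gamma e\le e$, induction axiom}\\
e.
\end{array}\]
\done

\subsection{Properties of $A_1$ and $A_2$}

Let $\iota$ and $\phi$ be the initial and final states of $A_0$; they lie in no block. In $A_0$, a block $B$ can be entered only by an $\varepsilon$-edge to $B^-$, and left only from $B^+$. Blocks are nested or disjoint, and a block properly inside $B$ contains neither $B^-$ nor $B^+$. Each block is trim. By \eqref{gadget}, its language $X_B$ satisfies $X_B=0X_B=X_B0$. All three automata have the same reachability relation $\preceq$.

Let $S$ be a block or the whole of $A_0$. Write $\lambda_S(p)$ for the language of $A_0$-paths inside $S$ from $p$ to the final state of $S$.

\Fact{entry}{If $B\subseteq S$ is a block and $A_0$ has a path inside $S$ from $p$ to $B^-$, then $\lambda_S(B^-)\le\lambda_S(p)$.}
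We have $\lambda_S(B^-)=X_BY$ for a regular $Y$. If $B=S$, take $Y=1$; otherwise cut each path at the first edge that leaves $B$. So if $u$ labels the given path,
\[\lambda_S(B^-)=0\lambda_S(B^-)\le u\lambda_S(B^-)\le\lambda_S(p).\]
\done

Let $\mu(p)$ be the language of $A_1$-paths from $\iota$ to $p$. By \eqref{entry}, the labelling $\lambda_{A_0}$ satisfies the premise of \eqref{label} on $A_1$. By \eqref{gadget}, the attached copies do not change the value of $N_y$. Therefore
\begin{equation}\label{A1}
\mu(\phi)\le\lambda_{A_0}(\iota)=y .
\end{equation}

\Fact{exit}{$\mu(B^+)\le\mu(B^+)\,0$ for every block $B$.}
Call an edge of $A_1$ \emph{local} if it is an edge of $A_0$ inside $B$, or an added edge from $p$ to $q$ where $A_0$ has a path inside $B$ from $p$ to $q$. By \eqref{entry} and \eqref{label}, the language of local paths from a state $q$ to $B^+$ has value at most $\lambda_B(q)$.

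A path from $\iota$ to $B^+$ has a last nonlocal edge $p\to q$, and $q\in B$. If this is an edge of $A_0$, it enters $B$ at $B^-$. If it is an added edge, then an $A_0$-path from $p$ to $q$ does not stay inside $B$, and so passes through $B^-$. In both cases the edge is an $\varepsilon$-edge, $p\preceq B^-$, and $q$ is the initial state of a block contained in $B$.

The word read up to $p$ therefore belongs to $\mu(B^-)$. The rest of the path is local, and $\lambda_B(q)\le\lambda_B(B^-)=X_B$ by \eqref{entry}. Hence
\[\begin{array}{lcl}
\mu(B^+)&\le&\hint{sum over the finitely many $q$}\\
\mu(B^-)X_B&=&\hint{$X_B=X_B0$}\\
\mu(B^-)X_B0&\le&\hint{concatenation of paths}\\
\mu(B^+)0.
\end{array}\]
\done

\Fact{first}{If all hypotheses of $H$ have shape $0\pc0$, the language of $A_2$ is an $H$-certificate for $y$. This includes Hoare hypotheses.}
The language contains $\lang y$. If $B^+\preceq q$ by a path labelled $u$, then \eqref{exit} gives
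\[\mu(B^+)\le\mu(B^+)0\le\mu(B^+)u\le\mu(q).\]
So $\mu$ satisfies the dual premise of \eqref{label} on $A_2$. Since $1\le\mu(\iota)$, the value of $A_2$ is at most $\mu(\phi)$, and hence at most $y$ by \eqref{A1}.

For closedness, suppose $A_2$ accepts $usv$, where $s$ contains $c\in\Gamma$. Let $p$ and $q$ be the states of an accepting run before and after $s$. Every $c$-edge $p'\to q'$ comes with a block $B$ such that $p'\preceq B^-$, $B^+\preceq q'$ and $\lang{a_c}\subseteq X_B$. This is either the attached copy or, for back edges, the block that owns the edge. So $A_2$ has $\varepsilon$-edges $p\to B^-$ and $B^+\to q$, and accepts all of $u\lang{a_c}v$.

Taking $s=0c0$, or $s=0$ for a Hoare hypothesis, gives closure under $H$. Finally, if any word $usv$ is accepted, then so is $u0sv$, by a $0$-loop. Since $0\in\lang{a_0}$, so is $u0v$. \done

\Fact{size}{Entailment from such sets is in EXPSPACE. It is in PSPACE for Hoare hypotheses, and for each fixed $H$.}
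Let $n$ be the input size and $k$ the largest number of classes in a chain. Then $A_2$ can be built in time $n^{O(k)}$, and inclusion of automata is decidable in space polynomial in their size. We have $k\le2$ for Hoare hypotheses. In general $k$ exceeds the number of letters in $H$ by at most $2$. \done

\subsection{Properties of $\ell$ and $\rho$}

Let $H$ be as in Section~\ref{second-construction}. The regularity claim below is a form of saturation for alternating pushdown systems \cite{BEM}, and is related to the implication problem for rooted path constraints \cite{AV}. We also need each saturation step to be derivable.

\Fact{sat}{For nonempty regular $X$, we have $(\ell X)0=X0$, and a deterministic automaton for $\ell X$ is computable in exponential time from $H$ and an automaton for $X$. Dually, $\rho X$ is effectively regular and $0(\rho X)=0X$.}
Take disjoint trim automata without $\varepsilon$-edges: one for $X$, with initial state $q_X$, and for each hypothesis $h=(a\le b0w)$ one for $\lang{a\top}$, with initial state $q_h$. Make all their states accepting. For a set $S$ of states, let $T_S$ be the language accepted from $S$.

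We maintain a set $\kappa S\supseteq S$ for every $S$, with $\kappa\emptyset=\emptyset$. Initially $\kappa S=S$. These sets define a deterministic automaton. Its states are the sets $S$, the nonempty ones accept, and $\delta(S,c)$ is the set of $c$-successors of members of $\kappa S$. Let $R_S$ be the language it accepts from $S$. Then $R_S$ is prefix-closed, and $T_{\kappa S}\subseteq R_S$ by induction on word length. The invariants are
\[T_{\kappa S}0\le T_S0,\qquad\qquad uT_S\subseteq\ell X\ \Rightarrow\ uT_{\kappa S}\subseteq\ell X .\]
Because $cT_{\delta(S,c)}\subseteq T_{\kappa S}$, they imply
\[R_S0\le T_S0,\qquad\qquad uT_S\subseteq\ell X\ \Rightarrow\ uR_S\subseteq\ell X .\]
The first follows from \eqref{label} with the labelling $S\mapsto T_S0$, and the second by induction on word length.

While there are $S$ and $h=(a\le b0w)$ with $\lang b\subseteq R_S$ and $q_h\notin\kappa S$, add $q_h$ to $\kappa S$. Such an $S$ is nonempty. The first invariant is preserved, since
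\[\begin{array}{lcl}
T_{\{q_h\}}0&=&\hint{\eqref{prefix}}\\
a\top0&\le&\hint{\eqref{sides}}\\
b0&\le&\hint{$\lang b\subseteq R_S$}\\
R_S0&\le&\hint{invariant before the step}\\
T_S0.
\end{array}\]
For the second, $uT_S\subseteq\ell X$ gives $u\lang b\subseteq\ell X$, hence $uT_{\{q_h\}}\subseteq\ell X$ by the definition of $\ell$.

There are at most exponentially many steps, each taking exponential time. At the end, put $D=R_{\{q_X\}}$. Then $X\subseteq D\subseteq\ell X$, and $D0\le X0$ by \eqref{prefix}. If $u\lang b\subseteq D$ and $S$ is the state reached on $u$, then $\lang b\subseteq R_S$. So $q_h\in\kappa S$, and $u\lang{a\top}\subseteq D$. Hence $D=\ell X$.

The argument for $\rho$ is the mirror image, with $w$ in place of $b$. \done

\Fact{second}{$L_y$ is effectively regular and is an $H$-certificate for $y$.}
Regularity follows from \eqref{sat}, and $\lang y\subseteq L_y$ by definition. Every other part of $L_y$ has the form $U\lang aV$ with $U\lang b\subseteq D_I$ and $wV\subseteq E_I$, and
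\[\begin{array}{lcl}
UaV&\le&\hint{$a\le b0w$}\\
D_I0E_I&=&\hint{\eqref{sat}}\\
\sum_{p\in I}U_p0E_I&\le&\hint{$E_I\subseteq\rho V_p$, \eqref{sat}}\\
\sum_{p\in I}U_p0V_p&\le&\hint{$0\le1$}\\
y.
\end{array}\]

For closedness, we claim that $usv\in L_y$ implies $u\in D_I$ and $v\in E_I$ for some $I$. If $usv\in\lang y$, take $I=\{p\}$, where $p$ is the state of an accepting run after $u$. Otherwise $usv$ lies in a part indexed by some $I$. By the defining rules of $\ell$ and $\rho$, the whole word then lies in both $D_I$ and $E_I$. These sets are prefix-closed and suffix-closed respectively, which proves the claim.

The claim gives $u0v\in L_y$, using the part for the hypothesis $0\le0$. Now suppose $u\lang b0wv\subseteq L_y$. For each $s\in\lang b$, choose $I_s$ with $us\in D_{I_s}$ and $wv\in E_{I_s}$. Let $I$ be the union of the $I_s$. Then $u\lang b\subseteq D_I$, since $\ell$ is monotone, and $wv\in\bigcap_sE_{I_s}=E_I$. So $u\lang av\subseteq L_y$. \done

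\Fact{null}{Hypotheses with null right-hand sides are eliminable in $\KS_L$ and $\mathrm{KA}$, and entailment from them is in EXPTIME.}
A null term is $0$, a sum of null terms, or a product with a null factor. By induction, the law $0x=0$ gives $r=r0$ for every null $r$. So we may replace each $a\le r$ by $a\le r0$, add $Z$ and its consequences $0\top0\le0$ and $0\le0$, and apply \eqref{second}.

Every $\rho V_p$ contains the empty word. By the rule for $Z$ it contains $0\Gamma^*$, and so it equals $\Gamma^*$. Hence only the largest $I$ matters, and
\[L_y=\lang y\cup\textstyle\bigcup_h W_h\lang{a\top},\qquad W_h=\{u\mid u\lang b\subseteq D_I\}.\]
Membership in each $W_h$ is determined by the state of the deterministic automaton for $D_I$. Run that automaton alongside the subset construction for automata for $y$ and the terms $a\top$. Insert the initial state for $h$ whenever the word read so far lies in $W_h$. This gives a deterministic automaton for $L_y$ in exponential time, and $\lang x\subseteq L_y$ can then be tested in exponential time. \done

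\section{Limits of Elimination}

\subsection{Nonregular closures}

By \eqref{cert} and \eqref{crit}, if $H$ is eliminable, the words provably below any given term form a regular language.

\Fact{nonnull}{If $r$ is not null and $\mathtt c,\mathtt d$ are new letters, then $\mathtt cr\mathtt d\le r$ is eliminable in none of the five algebras.}
Choose $w\in\lang r$ without $0$. Then $\mathtt c^nw\mathtt d^n\le r$ is derivable for all $n$. In the KA of subsets of the group $\mathbb Z$, interpret $\mathtt c$ as $\{1\}$, $\mathtt d$ as $\{-1\}$, and the other letters as the unit. Then $r$ denotes the unit, the hypothesis holds, and $\mathtt c^nw\mathtt d^m\le r$ fails for $m\ne n$. So the words below $r$ do not form a regular language. \done

\Fact{onesided}{For distinct letters $\mathtt{c,d,e}$, the hypothesis $\mathtt{ce}0\mathtt d\le\mathtt e0$ is not eliminable in $\KS$.}
Each $\mathtt c^n\mathtt e0\mathtt d^n\le\mathtt e0$ is derivable. Let $L$ consist of the words that have at most one $\mathtt e$ and are not of the form $\mathtt c^n\mathtt ev$ with more than $n$ occurrences of $\mathtt d$ in $v$. Replacing a factor by $0$ preserves membership in $L$, and so does replacing $\mathtt e0$ by $\mathtt{ce}0\mathtt d$. By \eqref{sound}, $\mathtt c^n\mathtt e0\mathtt d^m\le\mathtt e0$ is not derivable for $m>n$. Thus the set of words below $\mathtt e0$ has distinct left quotients by all the words $\mathtt c^n$. \done

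\subsection{Undecidability}

\Fact{lossy}{In $\KS$, entailment is undecidable for every shape with a $\pt$ or with two $\pc$'s.}
We combine Mayr's space budget for lossy machines \cite{Mayr} with Kuznetsov's use of cycling computations to obtain proofs by induction \cite{Kuznetsov}. Let $M$ be a deterministic Turing machine started on a blank one-way infinite tape, which never moves off its left end. No algorithm separates the machines that accept from those that reject.

We build a string rewriting system. Its words consist of a power of an output letter $\mathtt o$, followed by finitely many tape cells between two end markers, with one state symbol among the cells. The state determines which neighbour is scanned. Each rule rewrites two letters, the state symbol and the scanned cell or marker, into a word with one state symbol. The start word $s$ has one cell.

The system works in rounds. In a round it blanks all cells up to the right marker and returns to the left marker. It then simulates $M$ until $M$ accepts, rejects, or runs out of cells. What happens next depends on the phase, which is initially the first.
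\begin{itemize}
\item In the first phase, running out of cells adds one cell and starts a new round. Acceptance starts the second phase with a new round.
\item In the second phase, acceptance writes one $\mathtt o$ to the left of the left marker and starts a new round.
\end{itemize}
In all other cases no rule applies.

For a rule $cd\to v$, take the hypothesis $v\le r$, where $r$ is the following instance of the shape. Fill one $\pt$ with $cd$, or two $\pc$'s with $c$ and $d$ in that order, and fill the other slots with $1$. Since $0\le1$, we have $r\le cd$.

If $M$ accepts, then $s$ rewrites to a second-phase word $w$, which in turn rewrites to $\mathtt ow$. So $\mathtt ow\le w\le s$, and $\mathtt o^*0\le\mathtt o^*w=w\le s$ is derivable.

Suppose $M$ rejects, using $N\ge1$ cells. Consider runs from $s$ in which arbitrary letters may also be deleted. Losing a marker or the state symbol can only block the run, so a round completed without losing a cell is a faithful simulation. A faithful simulation never accepts, and runs out of cells only if it has fewer than $N$. By induction, every round starts with at most $N$ cells. Every completed round of the second phase loses a cell and adds none. So at most $N$ letters $\mathtt o$ are ever written.

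Let $L$ consist of the words that, with their zeros erased, are reachable in such a run. Then $L$ is $H$-closed, contains $s$, and omits $\mathtt o^{N+1}0$. By \eqref{sound}, $\mathtt o^*0\le s$ is not derivable. \done

\Fact{twostack}{In $\KS_M$, entailment from sets that mix hypotheses $a\le b0$ and $a\le0b$ is undecidable.}
Consider two pushdown processes with stack alphabet $\Delta$ and state sets $P$ and $Q$, all disjoint. A configuration is a pair in $\Delta^*P\times Q\Delta^*$. A left move replaces a suffix $sp$ of the first component by $s'p'$, provided the right process is in a specified state $q$. Right moves are symmetric.

Reachability of a given configuration from $(p_0,q_0)$ is undecidable, because the processes can simulate a two-stack machine. The left process holds the finite control. To operate on the right stack it enters a request state; the right process performs the operation and enters a reply state; then they leave these states in turn.

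Take new letters $\bar p$ and $\bar q$ for all states. For each left move, and each right move, take respectively
\[s'p'0\le(sp+\bar q)0,\qquad\qquad 0q's'\le0(qs+\bar p).\]
Put
\[y=p_00q_0+\sum_{q\in Q}\Delta^*\bar q\,0\,q\Delta^*+\sum_{p\in P}\Delta^*p\,0\,\bar p\Delta^* .\]
We claim that $(up,qv)$ is reachable if and only if $up0qv\le y$ is derivable. The forward direction is an induction on the run, using
\[us'p'0qv\le usp0qv+u\bar q0qv\le y\]
and its mirror image.

For the converse, let the \emph{head} of a word be its prefix in $\Delta^*(P\cup\bar Q)$, and its \emph{tail} its suffix in $(Q\cup\bar P)\Delta^*$. Each is unique if it exists. Call a pair \emph{good} if it is a reachable configuration, or has the form $(u\bar q,qv)$ or $(up,\bar pv)$. Let $L$ consist of the words that lack a head, lack a tail, or whose head and tail form a good pair. Then $\lang y\subseteq L$. Heads and tails contain no $0$, so $L$ is closed under replacing a factor by $0$ and under $0\top0\le0$.

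Now consider a left move, and let $u,v\in\Gamma^*$ be such that $usp0v$ and $u\bar q0v$ lie in $L$. We show that $us'p'0v\in L$. The three words have the same tail, or none, and in the latter case we are done. If $u\notin\Delta^*$, they also have the same head or none, and again we are done. Otherwise the second word forces the tail to begin with $q$, and the first then represents a reachable configuration. So the third does too.

Right moves are symmetric. Hence $L$ is closed, and \eqref{sound} proves the claim. \done

\subsection{Hardness of $a=a0$}

\Fact{hard}{In $\KS_L$, entailment from hypotheses $a\le a0$, equivalently $a=a0$, is EXPTIME-hard.}
An alternating pushdown system has a stack alphabet $\Delta$, a disjoint set $P$ of states, and finitely many rules $cp\to\{s_1p_1,\dots,s_kp_k\}$, with $c\in\Delta$, $s_i\in\Delta^*$ and $k\ge0$. Its winning set is the least $W\subseteq\Delta^*P$ that, for each rule and each $u\in\Delta^*$, contains $ucp$ whenever it contains all the $us_ip_i$. Deciding whether a given configuration of a given system lies in $W$ is EXPTIME-hard \cite{CKS,Walukiewicz}.

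With a new letter $\#$, take for each rule the hypothesis $a\le a0$, where
\[a=cp+\textstyle\sum_is_ip_i\# .\]
Put $y=\Delta^*P0$. We claim that a configuration $w$ lies in $W$ if and only if $w\#0\le y$ is derivable. The forward direction is an induction on $W$:
\[\begin{array}{lcl}
ucp\#0&\le&\hint{$cp\le a\le a0$}\\
ua0\#0&=&\hint{$0x=0$, definition of $a$}\\
ucp0+\sum_ius_ip_i\#0&\le&\hint{definition of $y$, induction hypothesis}\\
y.
\end{array}\]

For the converse, let $L$ consist of the words with no prefix $w\#$ where $w\in\Delta^*P\setminus W$. It contains $\lang y$. The forbidden prefixes contain no $0$, so $L$ is closed under replacing a factor by $0$ and under $0\top\le0$.

Suppose that $u\lang a0v\subseteq L$, but that $usv$ has a forbidden prefix $w\#$ for some $s\in\lang a$. Since $us0v\in L$, the word $w\#$ is not a prefix of $us$. So $us$ is a prefix of $w$, which forces $s=cp$ and $w=ucp$. Each $us_ip_i\#0v$ lies in $L$, so each $us_ip_i$ lies in $W$. Then $w\in W$, a contradiction. Hence $L$ is closed, and \eqref{sound} proves the claim. \done

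\end{document}
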